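# Annealing Is Slow on a 2CNF Formula: A Proof by Counting Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk procedure solves every satisfiable 2CNF formula in expected quadratic time. Wei, Erenrich, and Selman gave a family of 2CNF formulas on which simulated annealing, run at fixed temperature from a random assignment, needs exponential time with probability tending to 1. We give a short, self-contained proof of their theorem. At positive temperature, we ignore the local minima of the formula and compare the numbers of steps up and down between adjacent levels. The same count also handles zero temperature, and it yields one bound valid for all fixed temperatures, even those depending on the size of the formula.

## Introduction

We study how long simulated annealing (SA) takes to reach a satisfying assignment of a propositional formula. At a fixed positive temperature, SA is the Metropolis algorithm (Metropolis et al. 1953), and its stationary distribution gives equal weight to all solutions. This makes it attractive for sampling, provided that it reaches a solution in reasonable time.

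Wei, Erenrich, and Selman (2004, Theorem 1) showed that this proviso can fail on a 2CNF formula. Such formulas are easy for random walk strategies (Papadimitriou 1991), so the theorem separates the two kinds of search. The other two theorems of that paper come with short direct arguments, while this one comes with an outline and a warning that the details are tedious. The outline has three parts. The search falls onto a plateau of local minima, a random walk on a hypercube keeps it far from the solutions, and from there a move off the plateau is very unlikely to be accepted. To complete the outline one must also control where the search enters the plateau, since the entry point is not uniformly random. We know of no published complete proof.

We show that at any fixed positive temperature all three parts can be dropped. Moving one of the formula's n main variables away from its correct value costs at most one clause, so this move is accepted with constant probability wherever the search is. A one-line counting inequality turns this observation into the theorem.

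At zero temperature the plateau does matter, and the same count bounds the chance of leaving it from any entry point. Together, the two cases show that at every fixed temperature, SA started uniformly at random on this formula needs at least $2^{n/13}$ steps with probability $1-O(1/n)$.

## Annealing and Level Crossings

The *cost* of a truth assignment is the number of clauses it violates. SA starts from a uniformly random assignment. In each step it proposes to flip one of the $N$ variables, chosen uniformly and independently of the past. A flip that does not raise the cost is accepted. A flip that raises it by $\Delta\ge1$ is accepted with probability $q^{\Delta}$, where $q=e^{-1/T}$ and $T$ is the temperature. For $T=0$ we put $q=0$. We write $\tau$ for the number of steps taken until the assignment is first a solution.

Our tool is a fact about any integer sequence that changes by at most one per step: its moves from $k$ to $k+1$ alternate with its moves from $k+1$ to $k$. Hence, over any initial stretch,

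$$
\#\{k\to k+1\}\;\le\;\#\{k+1\to k\}+1, \tag{1}
$$

and the final $+1$ can be omitted if the sequence starts above $k$.

This count is classical. It underlies the balance equations for birth-and-death chains (Kelly 1979). The closest earlier result we know concerns the Metropolis algorithm when the cost is just the number of False variables. For that problem, Jansen and Wegener (2007) proved a lower bound on the expected time with the same exponent $qn/3$ that appears below, and Doerr et al. (2023) gave sharper estimates at low temperatures. There the number of False variables is itself a Markov chain. Here it is not, and we need a bound that holds with high probability. Counting crossings over a finite run deals with both points at once.

Another way to exploit our observation would be a negative drift theorem (Hajek 1982; Oliveto & Witt 2011). The short treatments of Lengler and Steger (2018) and Doerr (2020) proceed through an exponential potential function, which (1) makes unnecessary. Treating high and low temperatures separately is also a familiar device (see, e.g., Droste et al. 2001). None of these results is used in our proofs.

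## Analysis

The formula $F$ of Wei, Erenrich, and Selman has $N=n+2$ variables and the clauses

$$
a\vee c_1,\quad a\vee c_2,\quad\dots,\quad a\vee c_n,\quad \neg a\vee b,\quad \neg a\vee\neg b .
$$

Call the number of False variables among $c_1,\dots,c_n$ the *level* of an assignment. The cost is 1 when $a$ is True, and it equals the level when $a$ is False. So the solutions are the assignments at level 0 with $a$ False.

The initial level has mean $n/2$ and variance $n/4$. By Chebyshev's inequality, it is below $n/3$ with probability at most $9/n$. In both proofs we set this event aside and fix a starting assignment of level at least $n/3$. Throughout, $t$ is any positive integer.

**Theorem 1** *For SA on $F$ at fixed temperature $T>0$,*

$$
\Pr[\tau<t]\;\le\;\frac9n+t\,2^{-\lfloor qn/3\rfloor}.
$$

Let $m=\lfloor qn/3\rfloor$, and let $V_k$ be the expected number of steps, among the first $t$, that begin at level $k$. Each $c_i$ occurs in only one clause, so a proposal to flip it is always accepted with probability at least $q$. A step from any assignment at level $k$ therefore goes up with probability at least $q(n-k)/N$. A step from level $k+1$ goes down with probability at most $(k+1)/N$. For $0\le k<m$ the search starts above $k$, so taking expectations in (1) gives

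$$
q(n-k)\,V_k\;\le\;(k+1)\,V_{k+1}.
$$

Since $n-k\ge 2n/3$ and $k+1\le qn/3$, we get $V_k\le V_{k+1}/2$. All solutions lie at level 0, so the probability that $\tau<t$ is at most

$$
V_0\;\le\;2^{-m}V_m\;\le\;t\,2^{-m}. \qquad\blacksquare
$$

Taking $t=\lceil 2^{qn/4}\rceil$ makes the bound tend to 0. This completes the proof of the theorem of Wei, Erenrich, and Selman at every constant positive temperature.

A fixed temperature might also be zero, or be chosen to shrink with $n$. For these cases we apply the count to the period during which $a$ is True.

**Theorem 2** *For SA on $F$ at a fixed temperature with $q\le 1/4$, including $T=0$,*

$$
\Pr[\tau<t]\;\le\;\frac{34}n+t\,2^{-\lfloor n/3\rfloor}.
$$

We may assume $n\ge6$, since otherwise the bound exceeds 1. As long as no solution has been found, a proposal to make $a$ True is accepted, because it leads to cost 1. So the search can reach a solution without $a$ ever being True only if every initially False $c_i$ is proposed before $a$ is. There are at least $n/3$ such variables, and by symmetry $a$ comes after all of them with probability at most $3/n$.

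Any other route to a solution must flip $a$ from True to False. By the Markov property at the first time $a$ is True, it suffices to bound the probability that this flip occurs within $t$ steps from an arbitrary assignment with $a$ True.

Start from such an assignment, and stop the run once $a$ flips or $t$ steps have been taken. Let $V_k$ now be the expected number of steps of this run that begin at level $k$, and let $m=\lfloor n/3\rfloor$. Every proposed flip of a $c_i$ in this run is accepted, so (1) gives

$$
(n-k)\,V_k\;\le\;(k+1)\,V_{k+1}+N .
$$

For $0\le k<m$ we have $k+1\le n/3$ and $n-k\ge 2n/3+1\ge N/2$, and hence $V_k\le V_{k+1}/2+2$. It follows that

$$
V_k\;\le\;4+t\,2^{k-m}\qquad\text{for all }k.
$$

Indeed, this holds for $k\ge m$ because $V_k\le t$, and for $k<m$ by downward induction.

At level $k$, flipping $a$ changes the cost by $k-1$. This flip is proposed with probability $1/N$ and accepted with probability at most $4^{1-k}$ (trivially so for $k\le1$). The probability that it occurs during the run is therefore at most

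$$
\frac1N\sum_{k\ge0}4^{1-k}\bigl(4+t\,2^{k-m}\bigr)
\;=\;\frac{64/3+8t\,2^{-m}}{N}
\;\le\;\frac{22}{n}+t\,2^{-m}.
$$

Adding the terms $9/n$ and $3/n$ finishes the proof. $\blacksquare$

The two bounds together remove all dependence on the temperature.

**Theorem 3** *For SA on $F$ at any fixed temperature $T\ge0$, which may depend on $n$,*

$$
\Pr[\tau<t]\;\le\;\frac{34}{n}+t\,2^{-\lfloor n/12\rfloor}.
$$

*In particular, $\tau\ge2^{n/13}$ with probability $1-O(1/n)$, uniformly in $T$.*

Use Theorem 1 if $q>1/4$ and Theorem 2 otherwise. For $t=\lceil2^{n/13}\rceil$, the second term is at most $4\cdot2^{-n/156}$. $\blacksquare$

The order $1/n$ of the exceptional probability cannot be improved in this uniform statement. With probability $1/(2n+2)$, the variable $a$ starts False and is first proposed after all the $c_i$. At $T=0$, the search then finds a solution before that proposal. The probability that $a$ is not proposed within $n^2$ steps is at most $e^{-n^2/N}$. Thus $\Pr[\tau\le n^2]=\Omega(1/n)$ at zero temperature.

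## Conclusions

We have derived the exponential lower bound of Wei, Erenrich, and Selman from the fact that upward and downward crossings of a level alternate. The proof also shows why SA fails on their formula. At a constant positive temperature, noise alone keeps the search from setting all the $c_i$ correctly at once, whatever $a$ does. The local minima are needed only to rule out temperatures that are zero or tend to zero.

## References

Doerr, B. 2020. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. In *Proc. PPSN*. Extended version: arXiv:2005.00853.

Doerr, B.; El Ghazi El Houssaini, T.; Rajabi, A.; and Witt, C. 2023. How well does the Metropolis algorithm cope with local optima? In *Proc. GECCO*. arXiv:2304.10848.

Droste, S.; Jansen, T.; and Wegener, I. 2001. Dynamic parameter control in simple evolutionary algorithms. In *Foundations of Genetic Algorithms 6*.

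Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.

Jansen, T., and Wegener, I. 2007. A comparison of simulated annealing with a simple evolutionary algorithm on pseudo-Boolean functions of unitation. *Theoretical Computer Science* 386.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley.

Lengler, J., and Steger, A. 2018. Drift analysis and evolutionary algorithms revisited. *Combinatorics, Probability and Computing* 27. arXiv:1608.03226.

Metropolis, N.; Rosenbluth, A.; Rosenbluth, M.; Teller, A.; and Teller, E. 1953. Equation of state calculations by fast computing machines. *Journal of Chemical Physics* 21.

Oliveto, P. S., and Witt, C. 2011. Simplified drift analysis for proving lower bounds in evolutionary computation. *Algorithmica* 59. Erratum, 2012.

Papadimitriou, C. H. 1991. On selecting a satisfying truth assignment. In *Proc. FOCS*.

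Wei, W.; Erenrich, J.; and Selman, B. 2004. Towards efficient sampling: Exploiting random walk strategies. In *Proc. AAAI*.
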